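\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\pf{\noindent{\it Proof.} }
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cG{{\cal G}}
\def\diag{{\rm diag}}
\def\tr{{\rm tr}\,}
\def\rank{{\rm rank}\,}

\title{How Many Unitaries Replace a Unital Channel\\ on One Quantum State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unital channels and mixed unitary channels send a given state to the same set of states, so they give the same optimal bounds for every function of a pair of states. We determine how much of this equivalence survives when Kraus operators are counted. Mixtures of $m$ unitary channels reach, from every $n\times n$ density matrix, all the states reached by unital channels with $k$ Kraus operators if and only if $m>(1-1/k)n$. If an error is allowed, the dependence on $n$ disappears. The worst error in trace distance, over all dimensions, equals $1-m/k$ for $k\ge 2m$ and $\frac{k-1}{4m}(1+O(1/m))$ for $2\le k\le 2m$. For $m=k$ it is at most $1/4$, and no smaller constant works for all $k$.
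\end{abstract}

\section{Introduction}

Let $\cM_n$ be the set of $n\times n$ complex matrices and $\cD_n$ the set of density matrices in $\cM_n$. Given $\rho_1,\rho_2\in\cD_n$, Li, Pelejo and Wang \cite{LPW} found the extreme values of $D(\rho_1,\Phi(\rho_2))$ as $\Phi$ ranges over several classes of channels. Their functions $D$ include the trace distance and the fidelity,
\[
T(\rho_1,\rho_2)=\tfrac12\|\rho_1-\rho_2\|_1,\qquad F(\rho_1,\rho_2)=\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1 .
\]
Unital channels and mixed unitary channels give the same answers. The reason is a theorem of Li and Poon \cite[Theorem 3.6]{LP}: the image of $\rho\in\cD_n$ under a unital channel is an average of $n$ unitary conjugates of $\rho$.

The number $n$ cannot be lowered in general, because $n$ terms are needed to turn a pure state into $I_n/n$. But every channel needs $n$ Kraus operators for that task, so this example does not compare the two classes. To compare them, let $\cS_k$ be the set of unital channels on $\cM_n$ with at most $k$ Kraus operators,
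\[
\Phi(X)=\sum_{j=1}^kF_jXF_j^\dagger,\qquad \sum_{j=1}^kF_j^\dagger F_j=\sum_{j=1}^kF_jF_j^\dagger=I_n,
\]
and let $\cU_m\subseteq\cS_m$ be the set of convex combinations of at most $m$ unitary channels.

\begin{problem}\label{prob}
For which $n,k,m$ are the optimal bounds over $\cU_m$ always as good as those over $\cS_k$? In the other cases, how much can be lost?
\end{problem}

In Section 2 we show that the answer to the first question is $m>(1-1/k)n$. Thus a channel with two Kraus operators can do to one state what takes $\lfloor n/2\rfloor+1$ unitaries. In Section 3 we study the largest loss in trace distance over all dimensions. We find it exactly for $k\ge2m$, and up to a factor $1+O(1/m)$ for $2\le k\le 2m$. The upper bounds on the loss are proved in Section 4, and Section 5 lists some open questions. Throughout, the unitaries may depend on the input state.

Imposing a bound on the Kraus rank in interpolation problems was suggested at the end of \cite{LP}. The closest results known to us concern decompositions of a whole channel. If $\Phi\in\cS_k$ is mixed unitary, then $\Phi\in\cU_{k^2-k+1}$, and there are examples needing $2k-2$ unitaries \cite{G}; see also \cite{Bu}. These bounds do not involve $n$, but they do not apply to unital channels that are not mixed unitary \cite{LS}. On a pair of Hermitian matrices, such a channel may agree with no mixed unitary channel at all \cite{KSk}. For one Hermitian contraction, the number of unitaries needed for a given error in the \emph{operator} norm is bounded independently of $n$ \cite{NS,NRS}. The pure state above shows that this fails in trace distance unless the Kraus rank is restricted.

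We write $\lambda(X)$ for the vector of eigenvalues of a Hermitian matrix $X$ in decreasing order, $x^\downarrow$ for the decreasing rearrangement of $x\in\mathbf R^n$, and $\prec$ for majorization. ``Decreasing'' is meant in the weak sense. Put $N_x(t)=\#\{i:x_i>t\}$. With $m$ fixed, write $x\to y$ if
\[
\diag(y)=\frac1m\sum_{j=1}^mU_j\,\diag(x)\,U_j^\dagger\quad\hbox{for some unitary }U_1,\dots,U_m .
\]
This relation is preserved by permuting the entries of either vector, by concatenating pairs, and by applying one affine function to all entries. Let $\cC_n$ be the set of pairs $(x,y)$ of decreasing vectors in $\mathbf R^n$ with $x\to y$.

To a set $K=\{i_1<\dots<i_r\}$ of positive integers associate the partition $\pi(K)=(i_r-r,\dots,i_1-1)$. We use the following case of Klyachko's theorem \cite{Kl}; see \cite[Theorem 17]{Fu}.

\begin{lemma}\label{horn}
Let $x,y\in\mathbf R^n$ be decreasing. Then $x\to y$ if and only if $\sum x_i=\sum y_i$ and
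\begin{equation}\label{hornineq}
\sum_{i\in K_0}y_i\le\frac1m\sum_{j=1}^m\sum_{i\in K_j}x_i
\end{equation}
whenever $K_0,\dots,K_m\subset\{1,\dots,n\}$ have a common size $r<n$ and the Littlewood--Richardson coefficient $c^{\pi(K_0)}_{\pi(K_1),\dots,\pi(K_m)}$ is positive. In particular, $\cC_n$ is a convex cone.
\end{lemma}

\section{Exact transformations}

\begin{theorem}\label{exact}
For positive integers $n,k,m$, the following are equivalent.
\begin{enumerate}
\item[{\rm 1.}] $m>(1-1/k)n$.
\item[{\rm 2.}] For every $\rho\in\cD_n$ and $\Phi\in\cS_k$ there are unitary $U_1,\dots,U_m$ with $\Phi(\rho)=\frac1m\sum_{j=1}^mU_j\rho U_j^\dagger$.
\item[{\rm 3.}] For every real function $D$ on $\cD_n\times\cD_n$ and all $\rho_1,\rho_2\in\cD_n$,
\[
\inf_{\Psi\in\cU_m}D(\rho_1,\Psi(\rho_2))\le\inf_{\Phi\in\cS_k}D(\rho_1,\Phi(\rho_2)).
\]
\item[{\rm 4.}] The last inequality holds for $D=T$ and all $\rho_1,\rho_2\in\cD_n$.
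\end{enumerate}
\end{theorem}

In particular, $\cU_k$ and $\cS_k$ reach the same states from every $\rho\in\cD_n$ if and only if $k=1$ or $n\le k+1$. The positive half of the theorem rests on a refinement of the result of Li and Poon.

\begin{lemma}\label{count}
Let $a,b\in\mathbf R^n$ be nonnegative and decreasing. If $b\prec a$ and $|N_a(t)-N_b(t)|\le m-1$ for all $t$, then $a\to b$.
\end{lemma}

\pf We first show that for $1\le p,q\le m-1$, the matrix $Z=qI_p\oplus(-pI_q)$ has $m$ unitary conjugates with sum zero. The compression of $Z$ to the span of the vectors $\sqrt p\,e_i+\sqrt q\,e_{p+i}$, $1\le i\le\min(p,q)$, is zero. The compression to the orthogonal complement has trace zero, so it has zero diagonal in some orthonormal basis. Hence the identity is a sum of $1+\max(p,q)\le m$ mutually orthogonal projections $Q_j$ with $Q_jZQ_j=0$. The unitary $W=\sum_j e^{2\pi \mathrm{i}j/m}Q_j$ satisfies
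\[
\frac1m\sum_{l=1}^mW^lZW^{-l}=\sum_jQ_jZQ_j=0 .
\]

Now let $\omega_j\in\mathbf R^n$ consist of $j$ ones followed by zeros, so that
\begin{equation}\label{cake}
(a,b)=\int_0^\infty(\omega_{N_a(t)},\omega_{N_b(t)})\,dt .
\end{equation}
Put $h=N_a-N_b$. Since $b\prec a$, for $t\ge0$ we have
\[
\int_t^\infty h=\sum_i(a_i-t)_+-\sum_i(b_i-t)_+\ge0,
\]
with equality at $t=0$. Match the areas under the positive and negative parts of $h$ in order, starting from the right. After subdividing, this splits $\{h\ne0\}$ into finitely many pairs of intervals $J^+,J^-$, with $J^-$ to the left of $J^+$, such that
\[
(N_a,N_b)=(i,i-p)\hbox{ on }J^+,\qquad (N_a,N_b)=(j,j+q)\hbox{ on }J^-,\qquad p|J^+|=q|J^-|.
\]
Here $1\le p,q\le m-1$, and $i\le j$ because $N_a$ is decreasing. Such a pair of intervals contributes to (\ref{cake}) a positive multiple of
\[
(x,y)=(q\omega_i+p\omega_j,\ q\omega_{i-p}+p\omega_{j+q}).
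\]
The vectors $x$ and $y$ agree outside $p+q$ coordinates. On these coordinates $\diag(x)$ is $Z+pI$ and $\diag(y)$ is $pI$. So $(x,y)\in\cC_n$. The set $\{h=0\}$ contributes a pair $(c,c)\in\cC_n$. Since $\cC_n$ is a convex cone, $(a,b)\in\cC_n$. \qed

\noindent{\bf Proof of Theorem \ref{exact}.}
$1\Rightarrow2$. Let $a=\lambda(\rho)$ and $b=\lambda(\Phi(\rho))$. Then $b\prec a$ because $\Phi$ is a unital channel. For $X\ge0$ we have $\rank\Phi(X)\le k\,\rank X$. Moreover,
\[
\Phi(\rho)-tI\le\Phi((\rho-tI)_+),\qquad tI-\Phi(\rho)\le\Phi((tI-\rho)_+).
\]
If $t$ is not an entry of $a$ or $b$, counting positive eigenvalues gives $N_b(t)\le kN_a(t)$ and $n-N_b(t)\le k(n-N_a(t))$. Therefore
\[
N_b(t)-N_a(t)\le(1-\tfrac1k)N_b(t),\qquad N_a(t)-N_b(t)\le(1-\tfrac1k)(n-N_b(t)).
\]
By right continuity, $|N_a(t)-N_b(t)|\le(1-1/k)n<m$ for all $t$. Lemma \ref{count} applies.

The implications $2\Rightarrow3\Rightarrow4$ are immediate.

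$4\Rightarrow1$. Suppose $m\le(1-1/k)n$, and put $r=\lceil n/k\rceil$. Then $k\ge2$ and $m\le n-r$. We will construct $\Phi\in\cS_k$ and a projection $P$ of rank $r$ such that
\begin{equation}\label{goal}
\Phi(P)\hbox{ is invertible and is the identity on a subspace $E$ of dimension }r-1.
\end{equation}
Suppose that $\Phi(P)$ were a combination, with positive weights adding up to one, of at most $m$ projections of rank $r$. The range of each projection would contain $E$, so $\rank\Phi(P)\le r-1+m<n$, a contradiction. As $\cU_m$ is compact, condition 4 then fails for $\rho_2=P/r$ and $\rho_1=\Phi(\rho_2)$.

\medskip
{\bf Case 1.} $k=2$. The $2r$ functions $z^j$ and $\bar zz^j$, $0\le j<r$, are linearly independent on $\mathbf C$, and $n\le2r$. So there are points $z_1,\dots,z_n$, necessarily distinct, at which their vectors of values span $\mathbf C^n$. Let
\[
Z=\diag(z_1,\dots,z_n),\qquad F_1=(I+Z^\dagger Z)^{-1/2},\qquad F_2=F_1Z^\dagger .
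\]
These matrices define $\Phi\in\cS_2$. Let $P$ project onto the $r$-dimensional span of $\mathbf 1,Z\mathbf 1,\dots,Z^{r-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^t$. The range of $\Phi(P)$ is the sum of the ranges of $F_1P$ and $F_2P$, which is $\mathbf C^n$. If $v=F_1^{-1}Z^j\mathbf 1$ with $0\le j\le r-2$, then $F_1^\dagger v=Z^j\mathbf 1$ and $F_2^\dagger v=Z^{j+1}\mathbf 1$ are fixed by $P$. Hence $\Phi(P)v=v$, and (\ref{goal}) holds.

\medskip
{\bf Case 2.} $k\ge3$. Put $q=n-r$, so that $r-1\le q\le(k-1)r$. Choose a matrix $A=[A_1\ \cdots\ A_{k-1}]$, with blocks of size $q\times r$ and mutually orthogonal rows, as follows. For $j<r$, row $j$ has the entry $\sqrt{1-j/r}$ in column $j$ of $A_1$, the entry $\sqrt{j/r}$ in column $j+1$ of $A_2$, and zeros elsewhere. Each remaining row has squared length $1/(nr)$. Then
\[
H=\sum_lA_lA_l^\dagger=I_{r-1}\oplus\frac1{nr}I_{q-r+1}.
\]
The first $r-1$ rows contribute $(1-1/r)I_r$ to $G=\sum_lA_l^\dagger A_l$. The other rows contribute a positive semidefinite matrix of trace less than $1/r$. So $I_r-G$ is positive definite. The Hermitian matrices
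\[
F_l=\begin{pmatrix}0&A_l^\dagger\\A_l&0\end{pmatrix}\quad(l<k),\qquad F_k=(I_r-G)^{1/2}\oplus(I_q-H)^{1/2}
\]
satisfy $\sum_lF_l^2=I_n$ and define $\Phi\in\cS_k$. For $P=I_r\oplus0$ we get $\Phi(P)=(I_r-G)\oplus H$, which satisfies (\ref{goal}). \qed

The first case in which $\cU_k$ falls short of $\cS_k$ is $n=4$, $k=2$.

\begin{example}\rm
Let $C$ be the Gram matrix of four unit vectors in $\mathbf C^2$ forming a regular tetrahedron on the Bloch sphere, so that $|c_{ij}|^2=1/3$ for $i\ne j$. The entrywise product $\Phi(X)=C\circ X$ defines a channel in $\cS_2$. For $\rho=\overline C/4$ we have $\Phi(\rho)=\frac16I+\frac1{12}\mathbf 1\mathbf 1^t$, and
\[
\lambda(\rho)=(\tfrac12,\tfrac12,0,0),\qquad\lambda(\Phi(\rho))=(\tfrac12,\tfrac16,\tfrac16,\tfrac16).
\]
Thus $P=2\rho$ satisfies (\ref{goal}), and exactly three unitaries are needed.
\end{example}

\section{Trace distance and fidelity}

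We turn to the second question in Problem \ref{prob}. The largest loss in trace distance is
\[
\varepsilon(k,m)=\sup_n\ \sup_{\rho_1,\rho_2\in\cD_n}\Big\{\min_{\Psi\in\cU_m}T(\rho_1,\Psi(\rho_2))-\min_{\Phi\in\cS_k}T(\rho_1,\Phi(\rho_2))\Big\}.
\]
The triangle inequality and the choice $\rho_1=\Phi(\rho_2)$ show that
\begin{equation}\label{eps}
\varepsilon(k,m)=\sup_n\ \sup_{\rho\in\cD_n,\ \Phi\in\cS_k}\ \min_{\Psi\in\cU_m}T(\Phi(\rho),\Psi(\rho)).
\end{equation}

\begin{theorem}\label{approx}
Let $k\ge2$ and $m\ge1$.
\begin{itemize}
\item[{\rm (a)}] If $k\ge2m$, then $\varepsilon(k,m)=1-m/k$.
\item[{\rm (b)}] If $k\le2m$, then $\displaystyle\frac{k-1}{4m-2}\le\varepsilon(k,m)\le\frac k{4m}$.
\item[{\rm (c)}] If $m\ge5$, then $\displaystyle\varepsilon(k,m)\le\frac{k-1}{4m}\cdot\frac{m+4}{m-2}$.
\end{itemize}
The upper bounds hold with mixtures of equal weights. The lower bounds hold already for channels with diagonal Kraus operators.
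\end{theorem}

Thus $\varepsilon(k,m)=\frac{k-1}{4m}(1+O(1/m))$ for $2\le k\le2m$, with an absolute implied constant. For fixed $k\ge 2$, the least $m$ that guarantees an error of at most $\eta$ in every dimension is asymptotic to $(k-1)/(4\eta)$ as $\eta\to0$. Also, $\varepsilon(k,k)\le1/4$ and $\varepsilon(k,k)\to1/4$.

We postpone the upper bounds to Section 4. The lower bounds come from one family of examples.

\begin{lemma}\label{sphere}
Let $k\ge2$ and $d\ge0$ be integers, and put $\gamma=(k-1)/(d+k-1)$. There are $n$, $\rho\in\cD_n$, and $\Phi\in\cS_k$ with diagonal Kraus operators, such that for every $m$ and every $\Psi\in\cU_m$ some projection $R$ satisfies
\[
\tr R\Psi(\rho)\ge\gamma,\qquad\tr R\Phi(\rho)\le\frac{m\gamma}{d+k}.
\]
\end{lemma}

\pf Let $\cP_d$ be the space of homogeneous polynomials of degree $d$ in $z_1,\dots,z_k$, with $\cP_{-1}=0$. Put $r=\dim\cP_d$ and $s=\dim\cP_{d-1}$, so that $1-s/r=\gamma$. Give these spaces the inner product of the uniform probability measure on the unit sphere of $\mathbf C^k$. The monomials are orthogonal, with $\|z^\alpha\|^2=(k-1)!\,\alpha!/(|\alpha|+k-1)!$. Hence multiplication by $z_j$, as a map $\cP_d\to\cP_{d+1}$, has adjoint $\partial_j/(d+k)$.

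By Carath\'eodory's theorem, there are points $u_1,\dots,u_n$ on the sphere and weights $w_i>0$ with
\[
\sum_iw_i\overline{g(u_i)}f(u_i)=\langle g,f\rangle\qquad(f,g\in\cP_{d+1}).
\]
The same identity holds on $\cP_d$, because $\sum_j|z_j|^2=1$ on the sphere. So $Vf=(\sqrt{w_i}f(u_i))_i$ defines an isometry $V:\cP_d\to\mathbf C^n$. Put
\[
P=VV^\dagger,\qquad\rho=P/r,\qquad F_j=\diag(\overline{u_{1j}},\dots,\overline{u_{nj}}).
\]
The $F_j$ define $\Phi\in\cS_k$. We have $\Phi(P)=WW^\dagger$, where $W:\cP_d^k\to\mathbf C^n$ is given by $Wf=\sum_jF_jVf_j$. Now $\langle Wg,Wf\rangle=\sum_{l,j}\langle z_jg_l,z_lf_j\rangle$, so
\[
(W^\dagger Wf)_l=\frac{f_l+z_l\,{\rm div}f}{d+k},\qquad{\rm div}f=\sum_j\partial_jf_j .
\]
If $f=(z_1h,\dots,z_kh)$ with $h\in\cP_{d-1}$, then ${\rm div}f=(d+k-1)h$ and $W^\dagger Wf=f$. These vectors form a complement to the kernel of ${\rm div}$, on which $W^\dagger W$ is the scalar $1/(d+k)$. So $\Phi(P)$ is the identity on a subspace $E$ of dimension $s$, and has norm $1/(d+k)$ on $E^\perp$.

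The matrix $\Psi(P)$ is a convex combination of projections $P_1,\dots,P_m$ of rank $r$. In the range of each $P_j$ choose a subspace of dimension $r-s$ orthogonal to $E$. Let $R$ project onto the sum of these subspaces. Then $\tr RP_j\ge r-s$ for all $j$, while $\tr R\Phi(P)\le m(r-s)/(d+k)$. Divide by $r$. \qed

The lemma gives
\[
\varepsilon(k,m)\ge\frac{k-1}{d+k-1}\Big(1-\frac m{d+k}\Big).
\]
Taking $d=0$ proves the lower bound in Theorem \ref{approx}(a), and taking $d=2m-k$ proves the one in (b). The same examples give the order of the loss in fidelity.

\begin{corollary}\label{fid}
If $2\le k\le4m$, then
\[
\frac{k-1}{32m}\le\sup_n\ \sup_{\rho\in\cD_n,\ \Phi\in\cS_k}\ \min_{\Psi\in\cU_m}\big(1-F(\Phi(\rho),\Psi(\rho))\big)\le\frac k{4m}.
\]
\end{corollary}

\pf The upper bound follows from Theorem \ref{approx}, the inequality $1-F\le T$ of \cite{FG}, and $1-m/k\le k/(4m)$. For the lower bound take $d=4m-k$ in Lemma \ref{sphere}. Then $p=\tr R\Psi(\rho)\ge\gamma$ and $q=\tr R\Phi(\rho)\le\gamma/4$. Fidelity does not decrease under the measurement $\{R,I-R\}$, so
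\[
F\le\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\tfrac12(\sqrt p-\sqrt q)^2\le1-\gamma/8,
\]
where $\gamma=(k-1)/(4m-1)$. \qed

\section{Proof of Theorem \ref{approx}}

It remains to prove the upper bounds. We first turn the bound on the Kraus rank into a zero pattern in a doubly stochastic matrix. We then split the problem into blocks with two eigenvalues and round their multiplicities. For (c), rounding errors of different blocks are made to cancel.

Inequality (\ref{unif}) below is a form of the uniform submajorization that Kalton and Sukochev \cite{KS} used to study convex hulls of orbits. The removal of intervals in the proof follows the shadow construction of Beiglb\"ock and Juillet \cite{BJ}.

\begin{lemma}\label{pattern}
Let $\rho\in\cD_n$, $\Phi\in\cS_k$, $a=\lambda(\rho)$ and $b=\lambda(\Phi(\rho))$. Then $b=Sa$ for a doubly stochastic matrix $S=(s_{ij})$ with $s_{ij}=0$ whenever $i>kj$.
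\end{lemma}

\pf We first show that
\begin{equation}\label{unif}
\sum_{i=1}^\ell b_{kd+i}\le\sum_{i=1}^\ell a_{d+i}\qquad(d\ge0,\ \ell\ge1,\ kd+\ell\le n).
\end{equation}
With $t=a_{d+\ell}$, write $(\rho-tI)_+=X+Y$, where $X,Y\ge0$, $\rank X\le d$ and $\tr Y=\sum_{i=1}^\ell(a_{d+i}-t)$. Then $\Phi(\rho)-tI\le\Phi(X)+\Phi(Y)$ and $\rank\Phi(X)\le kd$. Weyl's inequality gives $b_{kd+i}-t\le\lambda_i(\Phi(Y))$. Summing over $i$ and using $\tr\Phi(Y)=\tr Y$ proves (\ref{unif}).

\medskip\noindent
{\bf Assertion.} Let $g$ be a decreasing step function on $[0,n]$, and let $b_1\ge\dots\ge b_n$ have sum $\int_0^ng$. Suppose that $d_1\le\dots\le d_n$, that $0\le d_i\le i-1$, and that
\begin{equation}\label{window}
b_i+\dots+b_j\le\int_{d_i}^{d_i+j-i+1}g\qquad(1\le i\le j\le n).
\end{equation}
Then $[0,n]$ has a partition, up to finitely many points, into sets $E_i\subseteq[d_i,n]$ of measure one with $\int_{E_i}g=b_i$.

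\medskip
We use induction on $n$, the case $n=1$ being clear. Taking $(i,j)=(n,n)$ and $(1,n-1)$ in (\ref{window}) gives
\[
\int_{d_n}^{d_n+1}g\ge b_n\ge\int_{n-1}^ng .
\]
So we can choose $E_n=[u,u+1]$ with $d_n\le u\le n-1$ and $\int_{E_n}g=b_n$. Delete $E_n$ and close the gap, obtaining a decreasing function $\tilde g$ on $[0,n-1]$. Let $i\le j\le n-1$ and $\ell=j-i+1$. If $d_i+\ell\le u$, the right side of (\ref{window}) is unchanged. Otherwise, since $d_i\le u$,
\[
\int_{d_i}^{d_i+\ell}\tilde g=\int_{d_i}^{d_i+\ell+1}g-b_n\ge b_i+\dots+b_{j+1}-b_n\ge b_i+\dots+b_j .
\]
The induction hypothesis applies to $\tilde g$. Reopening the gap moves points only to the right, so the assertion follows.

Apply it with $g=a_j$ on $(j-1,j)$ and $d_i=\lfloor(i-1)/k\rfloor$. Condition (\ref{window}) follows from (\ref{unif}), because $i\ge kd_i+1$. The matrix with entries $s_{ij}=|E_i\cap(j-1,j)|$ is doubly stochastic and sends $a$ to $b$. If $i>kj$, then $d_i\ge j$, so $s_{ij}=0$. \qed

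For $x,y\in\mathbf R^n$ define
\[
\delta(x,y)=\min\{\tfrac12\|y-z\|_1:x\to z\}.
\]
By (\ref{eps}), it suffices to bound $\delta(a,b)$ for $a,b$ as in Lemma \ref{pattern}. The function $\delta$ is unchanged by permuting either vector, and is subadditive under concatenation. Channels contract the trace norm, and $\|\lambda(X)-\lambda(Y)\|_1\le\|X-Y\|_1$ for Hermitian $X,Y$. Using the same unitaries for $x$ and $x'$ therefore gives
\begin{equation}\label{lip}
\delta(x,y)\le\delta(x',y')+\tfrac12\|x-x'\|_1+\tfrac12\|y-y'\|_1 .
\end{equation}

Let $x^{(L)}$ be the vector obtained by repeating each entry of $x$ exactly $L$ times. The next lemma uses the familiar rescaling of Horn inequalities; compare \cite{BL}.

\begin{lemma}\label{repeat}
For $x,y\in\mathbf R^n$ and $L\ge1$, we have $L\,\delta(x,y)\le\delta(x^{(L)},y^{(L)})$.
\end{lemma}

\pf Assume that $x,y$ are decreasing, and choose a decreasing $z$ attaining $\delta(x^{(L)},y^{(L)})$. Let $\bar z\in\mathbf R^n$ list the averages of its consecutive groups of $L$ entries. In a set $K$, replace each $i$ by $(i-1)L+1,\dots,iL$. This replaces each box of the diagram of $\pi(K)$ by an $L\times L$ square. A positive Littlewood--Richardson coefficient remains positive when all its partitions are multiplied by $L$, and when all are transposed. It therefore remains positive under this replacement. The resulting inequalities (\ref{hornineq}) for $(x^{(L)},z)$ are precisely those for $(x,\bar z)$. So $x\to\bar z$ by Lemma \ref{horn}. Finally, $L\|y-\bar z\|_1\le\|y^{(L)}-z\|_1$. \qed

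Let $w=mv$, where $v\ge4$ is even. A \emph{block} $B$ is given by numbers $0\le\alpha<\beta$ and $0<\theta<1$ with $v\theta\in\mathbf Z$. It is the pair of vectors in $\mathbf R^w$ in which the first has $\theta w$ entries $\beta$ and all other entries $\alpha$, and the second has all entries $\alpha+\theta(\beta-\alpha)$. Its \emph{interval} is $J_B=(\alpha,\beta)$. For a family $\cG$ of blocks, $\delta(\cG)$ denotes the value of $\delta$ on their concatenation.

\begin{lemma}\label{round}
For $B\in\cG$, let $\theta'_B$ be jointly distributed random variables with values in $\{0,\frac1m,\dots,1\}$ and means $\theta_B$. Suppose that, in one fixed ordering of $\cG$, the numbers $\alpha_B+\theta'_B(\beta_B-\alpha_B)$ are decreasing for every outcome. Then
\[
\delta(\cG)\le\frac w2\int_0^\infty\mathbb E\,\Big|\sum_{B\in\cG:\ t\in J_B}(\theta'_B-\theta_B)\Big|\,dt .
\]
In particular, one block satisfies $\delta(B)\le w|J_B|\,\phi(\theta_B)$, where $\phi(\theta)=f(1-f)/m$ and $f$ is the fractional part of $m\theta$.
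\end{lemma}

\pf Let $(x,y)$ be the concatenated pair, and form $(x',y')$ in the same way from the $\theta'_B$. Averaging each block over the cyclic shifts by multiples of $v$ shows that $x'\to y'$. By convexity of $\cC_{w|\cG|}$, we have $\mathbb E\,x'^{\downarrow}\to\mathbb E\,y'^{\downarrow}$. The ordering hypothesis gives $\mathbb E\,y'^{\downarrow}=y^\downarrow$. By (\ref{lip}),
\[
\delta(x,y)\le\tfrac12\,\mathbb E\|x'^{\downarrow}-x^\downarrow\|_1=\tfrac12\,\mathbb E\int_0^\infty|N_{x'}(t)-N_x(t)|\,dt,
\]
which is the stated bound. For one block, round $m\theta$ up with probability $f$ and down otherwise. Then $\mathbb E|\theta'-\theta|=2f(1-f)/m$. \qed

The next lemma is a case of results of Kruglyak, Rabanovich and Samo\u\i lenko \cite{KRS}. We include a short proof.

\begin{lemma}\label{middle}
If $m\ge5$ and $2\le m\theta_B\le m-2$, then $\delta(B)=0$.
\end{lemma}

\pf Write $m\theta_B=2+f+j$, where $0\le f\le1$ and $j\in\{0,\dots,m-5\}$. Since $vf\in\mathbf Z$, the fractional part $c_i$ of $if$ depends only on $i$ modulo $v$. Let $E_{ii}$ be the diagonal matrix units in $\cM_v$, with indices modulo $v$. Each matrix $(1+c_i)E_{ii}+(1-c_i)E_{i+1,i+1}$ is a sum of two rank one projections. Collecting even and odd $i$ separately, we see that the sum of these $v$ matrices is a sum of four projections. It is diagonal, with entries $2+c_i-c_{i-1}\in\{1+f,2+f\}$. Adding a diagonal projection makes it $(2+f)I_v$.

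Append $j$ identity matrices and $m-5-j$ zero matrices. We obtain projections $P_1,\dots,P_m$ with sum $m\theta_BI_v$. The $m$ projections $P_l\oplus P_{l+1}\oplus\dots\oplus P_{l+m-1}$, with indices modulo $m$, all have rank $\theta_Bw$, and their average is $\theta_BI_w$. \qed

\noindent{\bf Proof of the upper bounds in Theorem \ref{approx}.}
Let $b=Sa$ as in Lemma \ref{pattern}. From now on we use only the zero pattern of the doubly stochastic matrix $S$ and the fact that $a$ is a decreasing probability vector. These conditions define rational polytopes, so by (\ref{lip}) we may assume that $a$ and $S$ are rational.

\medskip
{\bf Step 1. Decomposition into blocks.}
Row $i$ of $S$ defines a probability distribution on the values $a_j$, with mean $b_i$. It is a mixture, with rational weights, of rational distributions that have mean $b_i$ and are supported on one or two points of its support. To see this, remove the mass at $b_i$, and then repeatedly subtract the largest possible multiple of a two-point distribution with mean $b_i$.

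Let $M$ be a common denominator of all the weights. Choose an even $v\ge4$ that clears the denominators of all the two-point distributions, and put $w=mv$ and $L=Mw$. Represent a two-point component of weight $p$ by $pM$ copies of the corresponding block. Represent a one-point component in the same way by trivial pairs $(b_i\mathbf 1,b_i\mathbf 1)$ of length $w$. Since $S$ is doubly stochastic, these pairs concatenate to $(a^{(L)},b^{(L)})$, up to permutations. Let $\cal B$ be the family of all the blocks. Trivial pairs have $\delta=0$, so Lemma \ref{repeat} gives $L\,\delta(a,b)\le\delta({\cal B})$.

Put $N(t)=LN_a(t)$, so that $\int_0^\infty N=L$. A pair whose first vector has an entry greater than $t$ comes from a row $i\le kN_a(t)$. The first vectors of all such pairs thus have at most $kN(t)$ entries in total, and exactly $N(t)$ of these exceed $t$. Consequently,
\begin{equation}\label{load}
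w\sum_{B:\ t\in J_B}\theta_B\le N(t),\qquad w\sum_{B:\ t\in J_B}(1-\theta_B)\le(k-1)N(t).
\end{equation}

{\bf Step 2. Parts (a) and (b).}
Suppose that $\phi(\theta)\le c_0+c_1\theta$ on $[0,1]$, with $c_0,c_1\ge0$. By Lemma \ref{round} and (\ref{load}),
\[
\delta(a,b)\le\frac wL\int_0^\infty\sum_{B:\ t\in J_B}\phi(\theta_B)\,dt\le kc_0+c_1 .
\]
The choice $(c_0,c_1)=(\frac1{4m},0)$ proves (b). For $k\ge2m$ take $(c_0,c_1)=(\frac m{k^2},1-\frac{2m}k)$. On $[0,1/m]$ we have $c_0+c_1\theta-\phi(\theta)=m(\theta-1/k)^2\ge0$. The inequality extends to $[0,1]$, because $\phi$ has period $1/m$ and $c_1\ge0$. This proves (a).

\medskip
{\bf Step 3. Grouping the blocks.}
Let $m\ge5$. Call a block \emph{low} if $\theta<2/m$ and \emph{high} if $\theta>1-2/m$. By Lemma \ref{middle}, the other blocks can be discarded. By (\ref{load}) and $k\ge2$, each $t$ lies in the intervals of at most
\[
K(t)=\frac{m(k-1)}{(m-2)w}\,N(t)
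\]
low blocks, and in the intervals of at most $K(t)$ high blocks.

Take the low blocks in decreasing order of $\beta$. Colour each with the least positive integer not used for an earlier low block whose interval meets its own. All those earlier intervals contain the points just below $\beta$. So the colour $c$ satisfies $c\le K(t)$ for $t$ just below $\beta$, and hence for all $0\le t<\beta$. Colour the high blocks separately by the same rule. Blocks of the same type and colour have disjoint intervals. All intervals of colour $c$ lie in $[0,\tau_c]$, where $\tau_c$ is the measure of $\{t\ge0:K(t)\ge c\}$, and
\begin{equation}\label{tau}
\sum_{c\ge1}\tau_c\le\int_0^\infty K=\frac{m(k-1)L}{(m-2)w}.
\end{equation}

The \emph{tip} of a block is the closed interval of length $2|J_B|/m$ at the lower end of $[\alpha,\beta]$ if the block is low, and at the upper end if it is high. Its \emph{core} is the rest of $J_B$, a nonempty open interval. Put two blocks of colour $c$ in the same group if their cores lie in the same connected component of the union of all cores of colour $c$.

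We claim that the tips in one group have disjoint interiors. This is clear for blocks of the same type. Suppose that $t$ is interior to the tips of a low block and a high block of colour $c$. Then $t$ lies in no other interval of colour $c$, and so in no core of that colour. The core of the low block lies above $t$, and the core of the high block lies below $t$. The two blocks are therefore in different groups, as claimed.

Let $J_{\cG}$ be the union of the intervals in a group $\cG$. Cores from different groups of colour $c$ are disjoint, and the tips of colour $c$ have total length at most $4\tau_c/m$. Hence
\begin{equation}\label{length}
\sum_{\cG\ {\rm of\ colour}\ c}|J_{\cG}|\le\Big(1+\frac4m\Big)\tau_c .
\end{equation}

{\bf Step 4. Part (c).}
Fix a group $\cG$, and let $\xi$ be uniform on $[0,1)$. Let $f_B$ be the fractional part of $m\theta_B$ if $B$ is low, and of $m(1-\theta_B)$ if $B$ is high. Set
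\[
\theta'_B=\theta_B\pm\frac{1_{\{\xi<f_B\}}-f_B}m,
\]
with the plus sign for low blocks and the minus sign for high blocks. Then $m\theta'_B$ is an integer, $\mathbb E\,\theta'_B=\theta_B$, and $\alpha_B+\theta'_B(\beta_B-\alpha_B)$ always lies in the tip of $B$. By the claim, the ordering hypothesis of Lemma \ref{round} holds.

A point $t$ lies in the intervals of at most one low block and one high block of $\cG$. Let $f$ and $f'$ be their values of $f_B$, taken to be zero for an absent block. Then
\[
m\,\mathbb E\,\Big|\sum_{B\in\cG:\ t\in J_B}(\theta'_B-\theta_B)\Big|
=\mathbb E\big|1_{\{\xi<f\}}-1_{\{\xi<f'\}}-(f-f')\big|
=2|f-f'|\,(1-|f-f'|)\le\frac12 .
\]
So $\delta(\cG)\le w|J_{\cG}|/(4m)$. Summing over all groups and using (\ref{length}) and (\ref{tau}), we obtain
\[
\delta(a,b)\le\frac1L\cdot\frac w{4m}\Big(1+\frac4m\Big)\frac{m(k-1)L}{(m-2)w}=\frac{k-1}{4m}\cdot\frac{m+4}{m-2}.
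\]
This proves (c). \qed

\section{Concluding remarks and further research}

For channels with $k$ Kraus operators, the $n$ unitaries used in \cite{LPW,LP} can be reduced to $\lfloor(1-1/k)n\rfloor+1$, and no further. An error $\eta$ in trace distance brings the number down to at most $\lceil k/(4\eta)\rceil$ in every dimension.

Our upper bounds do not use complete positivity. The proofs apply to every positive, unital, trace preserving map that sends pure states to states of rank at most $k$. The lower bounds show that this larger class has the same exact threshold and the same asymptotic loss as $\cS_k$.

We have not found the exact value of $\varepsilon(k,m)$ for $2\le k<2m$. In the first case, Theorem \ref{approx} gives $1/6\le\varepsilon(2,2)\le1/4$. We also do not know the best constant in Corollary \ref{fid}. Finally, it would be useful to describe all the spectra reachable from a given state under $\cS_k$, as Lemma \ref{horn} does for averages of $m$ unitary conjugates.

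\end{document}
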